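# Estimating the Bayes risk in 1-bit matrix completion before prediction is possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider 1-bit completion of a bounded $m_1\times m_2$ matrix of rank $r$, and let $d=m_1+m_2$. The misclassification excess risk is small once the sample size is a large multiple of $rd$. With far fewer observations, no classifier can be guaranteed to beat a coin toss appreciably. We show that the Bayes risk itself can be determined much earlier. For fixed $r$ and growing dimensions, $O(r^{2/3}d\log (2r))$ observations suffice to estimate it to any fixed accuracy. Order $r^{2/3}d$ observations are necessary, even in the logistic model under the low-noise condition. At the same sample size, and with an unknown monotone Lipschitz link, the whole matrix of probabilities can be estimated up to a relabelling of its rows and columns. The proof rests on a structure theorem: a bounded matrix of rank $r$ is nearly additive on the blocks of two partitions whose log-cardinalities have product $O(r\log^2 (2r))$.

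## 1 Introduction

In 1-bit matrix completion, one observes noisy binary responses at $n$ random positions of an $m_1\times m_2$ array and wishes to predict the responses elsewhere. The model was introduced by Davenport et al. (2014) for data such as votes and ratings. Its standard assumptions are that the response probabilities are a monotone function of a matrix of rank at most $r$, and that this matrix has bounded entries.

The misclassification risk of a classifier $\hat\eta$ splits as
$$
\mathbb E R(\hat\eta)=R(\eta^*)+\big(\mathbb E R(\hat\eta)-R(\eta^*)\big),
$$
where $\eta^*$ is the Bayes classifier. The literature bounds the second term, the excess risk. Whether prediction is worth attempting depends on the first. Likewise, fast rates for the excess risk require a low-noise condition, and one would like to check that condition from data.

Both questions can be answered by completing the matrix, at a cost of order $rd$ observations, where $d=m_1+m_2$. We ask whether they can be answered at a lower cost. They can, and the correct exponent of the rank is $2/3$.

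### Related works and contributions

Estimation rates were obtained by Davenport et al. (2014), Cai and Zhou (2013), Klopp et al. (2015) and Alaya and Klopp (2019). Cottet and Alquier (2018) and Alquier et al. (2019) bounded the excess risk when the Bayes classifier has low rank. Our starting point is Mai (2023), who obtained the rate $rd/n$ in the logistic model under a low-noise condition. All of these bounds are vacuous for $n\ll rd$.

In supervised learning, Kong and Valiant (2018) showed that the best achievable accuracy can be estimated from too few samples to learn a predictor. Their covariates are observed, while here both factors are latent. Khetan and Oh (2019) estimate the spectrum of a matrix from few entries, but the spectrum does not determine the Bayes risk. Cao et al. (2023) recover one factor of a very tall matrix from pairs of entries in a common row, a device we also use.

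Estimating a matrix up to relabelling is a form of graphon estimation (Klopp et al., 2017). It corresponds to learning the prior in empirical Bayes methods for arrays (Wu et al., 2025; Matsuda, 2026). For graphs of bounded average degree, Abbe et al. (2023) estimate the part of a graphon that lies above the Kesten–Stigum threshold. For $r$ comparable singular values, the analogous condition here is again $n\gtrsim rd$. Block models with many communities can be detected below that threshold (Banks et al., 2016), because a vertex carries only $\log r$ nats of information. A row of a general rank-$r$ matrix can carry order $r$.

This paper makes three contributions.

1. We estimate the matrix up to relabelling, and hence its Bayes risk and margin distribution, from $O(r^{2/3}d\log(2r))$ observations. To our knowledge, no bound sublinear in $r$ was known for these problems.
2. We prove a lower bound of order $r^{2/3}d$, so the exponent is sharp.
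3. We prove the structure theorem for bounded low-rank matrices that produces this exponent.

The main results hold for each fixed $r$ as the dimensions grow. The estimator uses exhaustive search, and we give evidence that this is unavoidable.

### Notation and organization of the paper

Put $m=\min(m_1,m_2)$ and $\ell=\log(2r)$. Uniform averages over rows and columns are written $\mathbb E_i$ and $\mathbb E_j$. For $m_1\times m_2$ matrices we use the normalized quantities
$$
\langle A,B\rangle=\mathbb E_i\mathbb E_jA_{ij}B_{ij},\qquad \|A\|_2=\langle A,A\rangle^{1/2},\qquad \|A\|_1=\mathbb E_i\mathbb E_j|A_{ij}|.
$$
The norm $\|\cdot\|_2$ of a function on rows or columns is normalized in the same way. The usual operator, Frobenius, nuclear and entrywise norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The Euclidean norm is $|\cdot|$, and $C$ denotes universal constants.

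For a partition $\mathcal A$ of the rows or of the columns, $P_{\mathcal A}$ is the orthogonal projection that averages within classes, and $Q_{\mathcal A}=I-P_{\mathcal A}$. A *block* is the product of a row class and a column class. Finally,
$$
\mathcal Z_r=\{Z\in\mathbb R^{m_1\times m_2}:\operatorname{rank}Z\le r,\ \|Z\|_\infty\le1\}.
$$

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Model and Method

### 2.1 One-bit matrix completion

We observe independent pairs $(\omega_t,Y_t)$, $t\le n$. The position $\omega_t$ is uniform on $[m_1]\times[m_2]$, and $Y_t\in\{-1,1\}$ has conditional mean $M_{\omega_t}$ for an unknown $M\in[-1,1]^{m_1\times m_2}$. A classifier is a sign matrix $\eta$, with risk
$$R(\eta)=\mathbb P(Y\ne\eta_\omega)=\tfrac12(1-\langle M,\eta\rangle).$$
The Bayes risk is therefore $R^*(M)=\frac12(1-\|M\|_1)$.

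We consider three classes of matrices $M$.

- $\mathcal L(r,\gamma)$ consists of the matrices $M_{ij}=\varphi(X_{ij})$ with $\operatorname{rank}X\le r$, $\|X\|_\infty\le\gamma$, and $\varphi:\mathbb R\to[-1,1]$ nondecreasing and 1-Lipschitz. The link $\varphi$ is unknown. The logistic model is $\varphi(x)=\tanh(x/2)$.
- $\mathcal S(r)$ consists of all $M$ that have a Bayes classifier of rank at most $r$. The noise is otherwise arbitrary.
- $\mathcal C(r)$ consists of the $M\in\mathcal S(r)$ of the form $M_{ij}=\tanh(X_{ij}/2)$, with $\operatorname{rank}X\le r$ and $\|X\|_\infty\le2$, that satisfy the low-noise condition $|M_{ij}|\ge1/10$ for all $i,j$.

The upper bounds hold on the first two classes. The lower bounds hold already on $\mathcal C(r)\subset\mathcal L(r,2)\cap\mathcal S(r)$.

We write $\operatorname{dist}(M,M')$ for the minimum of $\|M-M''\|_2$ over all $M''$ obtained by permuting the rows and the columns of $M'$.

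### 2.2 The estimator

Call a pair of row and column partitions a *$\delta$-seed* for $M$ if every pair of refinements $(\mathcal A,\mathcal B)$ of it satisfies
$$
\langle Q_{\mathcal A}MQ_{\mathcal B},Z\rangle\le\delta\qquad\text{for all }Z\in\mathcal Z_r .
$$
The matrix $Q_{\mathcal A}MQ_{\mathcal B}$ is what remains of $M$ after row and column effects are removed within each block.

Now fix two partitions with classes indexed by $[q]$. A *labelled tree* $\tau$ is a finite tree with a bipartition into row vertices and column vertices, and with a set $\Lambda_v\subset[q]$ at each vertex $v$. Give each vertex an independent uniform row or column $\xi_v$, and define the *tree density*
$$
t_\tau(M)=\mathbb E\Big[\prod_v\mathbf 1\{\text{class of }\xi_v\in\Lambda_v\}\prod_{\text{edges }uv}M_{\xi_u\xi_v}\Big],\tag{1}
$$
where $u$ is the row vertex of the edge.

The estimator has three steps.

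1. Use one part of the sample to find a $\delta$-seed with a bounded number of classes (Appendix A.3).
2. Use another part to estimate finitely many tree densities of $M$ relative to these partitions (Appendix A.4).
3. Return any $\hat M$ in the model class that has the same partitions as a $\delta$-seed and fits the estimated densities. If there is none, return zero.

### 2.3 On the prediction error

The following elementary bound is the benchmark for our results.

**Proposition 1.** *Let $m_1=m_2\ge r$. For every data-based classifier $\hat\eta$, there is $M\in\mathcal C(r)$ with*
$$
R^*(M)=\frac14\qquad\text{and}\qquad\mathbb ER(\hat\eta)\ge\frac12-\frac n{rd}.
$$

## 3 Sample size bounds for the Bayes risk

### 3.1 Upper bounds

**Theorem 1.** *Fix $r\ge1$, $\gamma\ge1$ and $\varepsilon\in(0,1)$, and suppose that*
$$
n\ge C(\gamma/\varepsilon^2)^{14}\,r^{2/3}\log(2r)\,d .
$$
*There is an estimator $\hat M$ such that*
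$$
\sup_{M\in\mathcal L(r,\gamma)}\mathbb P\big(\operatorname{dist}(\hat M,M)>\varepsilon\big)\longrightarrow0\qquad\text{as }m\to\infty .
$$
*In particular, $|R^*(\hat M)-R^*(M)|\le\varepsilon/2$ with probability tending to one, uniformly over the class.*

No incoherence, margin or singular value condition is needed. At the smallest sample size allowed by the theorem, Proposition 1 shows that every classifier has worst-case risk at least $1/2-O_{\gamma,\varepsilon}(r^{-1/3}\ell)$.

**Remark 1.** Let $F_M(h)$ be the proportion of entries with $|M_{ij}|\le h$. If $\operatorname{dist}(\hat M,M)\le\varepsilon$, Markov's inequality gives
$$F_M(h)\le F_{\hat M}(h+s)+\varepsilon^2/s^2\qquad(h,s>0),$$
and the same with $M$ and $\hat M$ exchanged. Thus one can test the low-noise condition $\min|M_{ij}|\ge2h$ against the alternative that a fixed proportion of entries have $|M_{ij}|\le h$.

The Bayes risk can also be estimated without any link function, in the setting of Cottet and Alquier (2018).

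**Theorem 2.** *Fix $r\ge1$ and $\varepsilon\in(0,1)$, and suppose that $n\ge C\varepsilon^{-14}r^{2/3}\log(2r)\,d$. There is an estimator $\hat R$ such that*
$$
\sup_{M\in\mathcal S(r)}\mathbb P\big(|\hat R-R^*(M)|>\varepsilon\big)\longrightarrow0\qquad\text{as }m\to\infty .
$$

### 3.2 The structure of bounded low-rank matrices

The entrywise bound is usually treated as a technical assumption. Here it is the source of the gain.

**Theorem 3.** *Let $Z\in\mathcal Z_r$ and $\alpha\in(0,1)$, and let $a,b\ge1$ satisfy $ab\ge C\alpha^{-6}r\log^2(2r)$. There are partitions $\mathcal A$ of the rows and $\mathcal B$ of the columns such that*
$$
\log|\mathcal A|\le Ca/\alpha^2,\qquad\log|\mathcal B|\le Cb/\alpha^2,\qquad\|Q_{\mathcal A}ZQ_{\mathcal B}\|_2\le\alpha .
$$

Making $Z$ nearly constant on blocks can require $e^{\Omega(r)}$ classes. Making it nearly additive is much cheaper, and the cost can be divided between the two sides as one wishes.

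**Remark 2.** The case $a=b$ is related in spirit to Lovett's (2016) square-root bound on communication complexity, and to Sanyal's (2019) bound on the Fourier dimension of sparse Boolean functions. Our proof combines Pisier's $K$-convexity theorem with the Gaussian-channel decomposition of a measure (Eldan, 2020; El Alaoui and Montanari, 2022).

**Remark 3.** The exponent has the following informal explanation. Let $k=n/d$ and ignore logarithms. Single observations allow a search over descriptions of $k$ nats per row and per column. Pairs of observations in a common row allow a search over $k^2/r$ nats per column, with no description of the rows at all, and symmetrically for pairs in a common column. By Theorem 3, these searches together miss nothing once $k\cdot k^2/r\ge r$.

### 3.3 Sharp rate

**Theorem 4.** *Fix $r\ge1$, let $m_1=m_2=m$, and suppose that $n\le r^{2/3}d/128$. Then*
$$
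\liminf_{m\to\infty}\ \inf_{\hat R}\ \sup_{M\in\mathcal C(r)}\mathbb P\big(|\hat R-R^*(M)|>1/50\big)\ge\frac12 .
$$

Theorems 1 and 2 are therefore optimal in $r$ up to one logarithmic factor. The proof constructs two priors, with Bayes risks tending to $1/4$ and $3/10$, under which the laws of the data merge in total variation.

The same construction suggests that the gain is not available to efficient methods. We use the low-degree criterion (Kunisky et al., 2019).

**Proposition 2.** *Fix $r$, let $m_1=m_2\to\infty$, and suppose that $n\le rd/64$. There is a prior on $\mathcal C(r)$, with $R^*=1/4$, that has the following property. Every polynomial $F$ in $Y_1,\dots,Y_n$ of degree $o(d)$, with coefficients depending arbitrarily on the positions, eventually satisfies*
$$
\mathbb E_{\rm prior}F\le C_r\,(\mathbb E_{M=0}F^2)^{1/2},
$$
*where $C_r$ depends only on $r$.*

## 4 Conclusion

Two sample sizes govern classification in 1-bit matrix completion. Predicting the entries takes order $rd$ observations. Learning how well they can be predicted takes $r^{2/3}d$, up to a logarithm, and so does learning the matrix up to relabelling.

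The results have limitations. The powers of $\gamma$ and $\varepsilon$ are not optimized, and we do not know whether the factor $\log r$ is needed. Lemma 3 below uses compactness, so we obtain no explicit bound on how large $m$ must be. For estimation up to relabelling, $m$ must be exponential in $r$ before any gain over $rd$ is possible (Appendix A.1). For the Bayes risk alone, it remains open whether dimensions polynomial in $r$ suffice.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Divide the columns into $r$ groups of size at most $2m/r$. Give each pair (row, group) an independent uniform sign, and let $M$ equal half this sign on that cell. Then $M\in\mathcal C(r)$ and $R^*(M)=1/4$.

A given cell is observed with probability at most $2n/(rm)=4n/(rd)$. The error probability is $1/2$ on an unobserved cell and at least $1/4$ on an observed one. Averaging over the signs proves the claim. ∎

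The same prior justifies the comment in Section 4. Take equal groups, with $r$ dividing $m$. By Hoeffding's inequality, a fixed matrix lies within $\|\cdot\|_2$-distance $1/4$ of $M$ with probability at most $e^{-rm/8}$. Given the positions and its internal randomness, an estimator has at most $2^n$ outputs. Hence
$$\mathbb P(\operatorname{dist}(\hat M,M)\le1/4)\le2^n(m!)^2e^{-rm/8},$$
which forces $n\gtrsim rd$ when $\log m\le r/32$.

### A.2 Proof of Theorem 3

We use the following theorem (Pisier, 1989, Chapter 2). *Let $\|\cdot\|_E$ be a norm on $\mathbb R^r$, let $g$ be a standard Gaussian vector, and let $F(g)\in\mathbb R^r$ be square integrable. Then $L=\mathbb E[F(g)g^\top]$ satisfies*
$$
(\mathbb E\|Lg\|_E^2)^{1/2}\le C\log(2r)\,(\mathbb E\|F(g)\|_E^2)^{1/2}.\tag{2}
$$

We may assume that $Z$ has rank exactly $r$. Write $Z_{ij}=x_i^\top y_j$ with $x_i,y_j\in\mathbb R^r$, and set
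$$
\|x\|_E=\max_j|x^\top y_j|,\qquad S=(\mathbb E_jy_jy_j^\top)^{1/2},\qquad T=(\mathbb E_ix_ix_i^\top)^{1/2}.
$$

*Step 1: two Gaussian channels.* Draw $i$ uniformly and observe $\zeta=\sqrt a\,Sx_i+g$. Put
$$\hat x(\zeta)=\mathbb E[x_i\mid\zeta],\qquad \Gamma_x=\mathbb E\operatorname{Cov}(x_i\mid\zeta),\qquad F(g)=\mathbb E_i\,\hat x(\sqrt aSx_i+g).$$
The Jacobian of $\hat x$ is $\sqrt a\operatorname{Cov}(x_i\mid\zeta)S$. Gaussian integration by parts therefore gives $\mathbb E[F(g)g^\top]=\sqrt a\,\Gamma_xS$.

Define $\Gamma_y$ and $G$ in the same way from the channel $\sqrt b\,Ty_j+g$, so that $\mathbb E[G(g)g^\top]=\sqrt b\,\Gamma_yT$.

The function $F$ takes values in the convex hull of the $x_i$, so $\|F\|_E\le1$. The function $G$ takes values in the convex hull of the $y_j$, so $x^\top G\le\|x\|_E$ for every $x$. For every orthogonal matrix $O$, (2) gives
$$
\sqrt{ab}\,\operatorname{tr}(O^\top S\Gamma_x\Gamma_yT)=\mathbb E\big[(\sqrt a\,\Gamma_xSOg)^\top G(g)\big]\le\mathbb E\|\sqrt a\,\Gamma_xSg\|_E\le C\ell .
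$$
Thus $\|S\Gamma_x\Gamma_yT\|_*\le C\ell/\sqrt{ab}$.

Let $H=\Gamma_y^{1/2}\Gamma_x^{1/2}$, with singular values $\sigma_1,\dots,\sigma_r$. Since $\Gamma_y\preceq S^2$ and $\Gamma_x\preceq T^2$,
$$
\sum_k\sigma_k^3=\|HH^\top H\|_*=\|\Gamma_y^{1/2}\Gamma_x\Gamma_y\Gamma_x^{1/2}\|_*\le\|S\Gamma_x\Gamma_yT\|_*.
$$
By Hölder's inequality and the assumption on $ab$,
$$
\operatorname{tr}(\Gamma_x\Gamma_y)=\sum_k\sigma_k^2\le\Big(\frac{Cr\ell^2}{ab}\Big)^{1/3}\le\frac{\alpha^2}{32}.\tag{3}
$$

*Step 2: from channels to partitions.* Given $\zeta$, draw $i'$ from the posterior of $i$, conditionally independently of $i$. Let $K_i$ be the Kullback–Leibler divergence of the law of $i'$ given $i$ from the uniform law. By data processing,
$$\mathbb E_iK_i\le I(i;\zeta)\le\tfrac a2\,\mathbb E_i|Sx_i|^2=\tfrac a2\|Z\|_2^2\le a/2.$$

Put $D(i,i')=(x_i-x_{i'})^\top\Gamma_y(x_i-x_{i'})$. Then $D\le4$ and $\mathbb ED=2\operatorname{tr}(\Gamma_x\Gamma_y)$. The set
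$$N_i=\{i':D(i,i')\le2\,\mathbb E[D\mid i]\}$$
has conditional probability at least $1/2$ given $i$. By data processing again, its uniform measure is at least $e^{-2K_i}/4$.

Let $\beta=\alpha^2/80$. All but a proportion $\beta$ of the rows have $2K_i\le a/\beta$. Draw $\lceil4e^{a/\beta}\log(1/\beta)\rceil$ independent uniform rows as centres. For each row with $2K_i\le a/\beta$, the centres miss $N_i$ with probability at most $\beta$. So for some choice of centres, the average value of $D$ to the nearest centre is at most $4\operatorname{tr}(\Gamma_x\Gamma_y)+8\beta$.

Let $\mathcal A$ be the nearest-centre partition, so that $\log|\mathcal A|\le Ca/\alpha^2$. Let $\tilde\Gamma_x\preceq T^2$ be the average within-class covariance of the $x_i$. Class means minimize quadratic loss, so
$$\operatorname{tr}(\tilde\Gamma_x\Gamma_y)\le4\operatorname{tr}(\Gamma_x\Gamma_y)+8\beta.$$
Repeat the argument for the columns, with the quadratic form $\tilde\Gamma_x$. This gives $\mathcal B$ with $\log|\mathcal B|\le Cb/\alpha^2$ and, by (3),
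$$
\|Q_{\mathcal A}ZQ_{\mathcal B}\|_2^2=\operatorname{tr}(\tilde\Gamma_x\tilde\Gamma_y)\le16\operatorname{tr}(\Gamma_x\Gamma_y)+40\beta\le\alpha^2 .\qquad∎
$$

### A.3 Finding a seed

A *batch of mean $\lambda$* consists of a Poisson$(\lambda)$ number of observations. Independent batches of total mean at most $n/2$ can be extracted from the sample with probability tending to one, so we work with batches. In A.3–A.5, $o(1)$ refers to $m\to\infty$ with $r$ and the accuracy parameters fixed, uniformly in $M$.

**Lemma 1.** *Let $\delta\in(0,1)$. From batches of total mean $C\delta^{-14}r^{2/3}\ell d$, one can compute partitions with at most $q(r,\delta)$ classes. For every $M\in[-1,1]^{m_1\times m_2}$, they form a $\delta$-seed with probability $1-o(1)$.*

To prove it, set $\alpha=\delta/92$ and
$$
h_0=C_1\alpha^{-8}r^{2/3}\ell,\qquad h_1=C_1\alpha^{-2}r^{1/3}\ell,\qquad\kappa=C_2\alpha^{-12}r^{2/3}\ell,
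$$
where $C_1$ and then $C_2$ are chosen large.

Let $\Phi$ be the set of maps $\phi:[m_2]\to\frac{\alpha}{2\sqrt r}\mathbb Z^r$ that take at most $e^{h_1}$ values and satisfy $|\phi_j|\le\sqrt r/\alpha$ and $\mathbb E_j\phi_j\phi_j^\top\preceq I$. The number of possible ranges does not depend on $d$, so $|\Phi|\le e^{2h_1d}$ for large $d$.

Given a column partition $\mathcal B$ and $\phi\in\Phi$, let $\psi$ be $\phi$ centred within the classes of $\mathcal B$. Put
$$
\theta_i=\mathbb E_jM_{ij}\psi_j,\qquad J(\phi)=\mathbb E_i|\theta_i|^2 .
$$
Then $|\psi_j|\le2\sqrt r/\alpha$ and $\Sigma=\mathbb E_j\psi_j\psi_j^\top\preceq I$. In particular, $|\theta_i|\le1$.

**Lemma 2.** *For fixed $\mathcal B$, two batches of mean $\kappa d$ suffice to find $\hat\phi\in\Phi$ with $J(\hat\phi)\ge\max_\Phi J-3\alpha^2$, with probability $1-o(1)$.*

*Proof.* Let $s=\kappa d/m_1\ge\kappa$ and $K=28\alpha^{-6}(s+r\ell)$. Fix $\phi$ and a row $i$. Summing over the observations $((i,j),Y)$ of the first batch in this row, put
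$$U=\sum Y\psi_j,\qquad V=\sum\psi_j\psi_j^\top.$$
Define $U'$ and $V'$ likewise from the second batch. Let
$$
\mathcal E=\{\|V\|\le K,\ |U|^2\le sK,\ U^\top V'U\le s^2K\},\qquad T_i=s^{-2}\,U^\top U'\,\mathbf 1_{\mathcal E}.
$$
The $T_i$ are independent. Let $\hat\phi$ maximize $\hat J(\phi)=\mathbb E_iT_i$.

*No candidate is overestimated.* We use a self-normalized bound in the style of Delyon (2009). For all real $z$, we have $e^{z-z^2/2}\le1+z+z^2/2$. The exponential formula for Poisson sums then gives, for every $u\in\mathbb R^r$,
$$
\mathbb E\exp\big(u^\top U-\tfrac12u^\top Vu\big)\le\exp\big(s\,u^\top\theta_i+\tfrac s2|u|^2\big).\tag{4}
$$
Let $\lambda>0$. Apply (4) to the second batch with $u=\lambda U/s^2$, and then to the first with $u=\lambda\theta_i/s$. Since $K\ge s$,
$$
\mathbb E[e^{\lambda T_i}\mathbf 1_{\mathcal E}]\le e^{\lambda^2K/s^2}\,\mathbb E\big[e^{\lambda\theta_i^\top U/s}\mathbf 1_{\|V\|\le K}\big]\le\exp\big(\lambda|\theta_i|^2+2\lambda^2K/s^2\big).
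$$
Off $\mathcal E$ we have $T_i=0$, so $\mathbb Ee^{\lambda(T_i-|\theta_i|^2)}\le2e^{2\lambda^2K/s^2}$. Chernoff's bound gives
$$
\mathbb P\big(\hat J(\phi)>J(\phi)+\alpha^2\big)\le2^{m_1}\exp\Big(-\frac{m_1\alpha^4s^2}{8K}\Big)\le2^{d}\exp\Big(-\frac{\alpha^{10}\kappa d}{448\,r^{1/3}}\Big)\le 2^de^{-4h_1d}.
$$
The second inequality uses $m_1s=\kappa d$ and $s/(s+r\ell)\ge1/(2r^{1/3})$. By a union bound, $\hat J\le J+\alpha^2$ on all of $\Phi$ with probability $1-o(1)$.

*The best candidate is not underestimated.* We have $\mathbb EUU^\top=s^2\theta_i\theta_i^\top+s\Sigma$. Therefore
$$\mathbb E|U|^2\le s(s+r),\qquad\mathbb EU^\top V'U\le s^2(s+r),\qquad s^{-4}\,\mathbb E(U^\top U')^2\le1+\frac2s+\frac r{s^2}\le4.$$

The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that a sum $V$ of independent positive semidefinite $r\times r$ matrices of norm at most $L$ satisfies $\mathbb E\|V\|\le(e-1)\|\mathbb EV\|+L\log r$. Conditioning on the number of terms gives $\mathbb E\|V\|\le2s+4\alpha^{-2}r\ell$.

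Markov's inequality now yields $\mathbb P(\mathcal E^c)\le7\alpha^{-2}(s+r\ell)/K=\alpha^4/4$. By Cauchy–Schwarz, $\mathbb ET_i\ge|\theta_i|^2-\alpha^2$. Also $\operatorname{Var}\hat J(\phi)\le4/m_1$. At a fixed maximizer of $J$ we thus have $\hat J\ge J-2\alpha^2$ with probability $1-o(1)$. The two bounds together prove the lemma. ∎

*Proof of Lemma 1.* Start from the trivial partitions and run $\lceil2/\alpha^2\rceil$ rounds, each with two fresh batches of mean $\kappa d$. Let $(\mathcal A,\mathcal B)$ be the current partitions, and write $M^\circ=Q_{\mathcal A}MQ_{\mathcal B}$. A round makes three selections.

- It selects a column map $\hat\phi$ by Lemma 2.
- It selects a row map by the transposed form of Lemma 2.
- It selects a sign matrix $\hat\Theta$, among those with at most $e^{h_0}$ distinct rows and at most $e^{h_0}$ distinct columns, such that $\langle M^\circ,\hat\Theta\rangle\ge\max_\Theta\langle M^\circ,\Theta\rangle-2\alpha$.

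For the third selection, maximize $(\kappa d)^{-1}\sum_tY_t(Q_{\mathcal A}\Theta Q_{\mathcal B})_{\omega_t}$, summed over one batch. This statistic is unbiased for $\langle M^\circ,\Theta\rangle$. Its terms are bounded by 4 and have second moment at most 1, so it deviates by more than $\alpha$ with probability at most $2e^{-\kappa d\alpha^2/4}$. There are at most $e^{2h_0d}$ candidates for large $d$. The selection therefore succeeds with probability $1-o(1)$.

Refine the partitions to $(\mathcal A^+,\mathcal B^+)$ by the level sets of the two maps and by the distinct rows and columns of $\hat\Theta$. The number of classes stays bounded independently of $d$. Suppose from now on that every selection succeeds.

The energy $\|P_{\mathcal A}M\|_2^2+\|MP_{\mathcal B}\|_2^2$ is nondecreasing and lies in $[0,2]$. As in the weak regularity lemma (Frieze and Kannan, 1999), some round increases it by at most $\alpha^2$. Fix that round. Then $\|M(P_{\mathcal B^+}-P_{\mathcal B})\|_2\le\alpha$, and likewise for rows.

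The centred map $\hat\psi$ is constant on the classes of $\mathcal B^+$ and has mean zero on those of $\mathcal B$. Hence $J(\hat\phi)\le\alpha^2$. Since $\hat\Theta=\hat\Theta P_{\mathcal B^+}$, we also have $\langle M^\circ,\hat\Theta\rangle\le\alpha$. Consequently
$$
\max_\Phi J\le4\alpha^2,\qquad\max_\Theta\langle M^\circ,\Theta\rangle\le3\alpha,\tag{5}
$$
and the first bound holds for row maps too.

Let $Z\in\mathcal Z_r$. Apply Theorem 3 with $a=C\alpha^{-6}r^{2/3}\ell$ and $b=2r^{1/3}\ell$, and then with $a$ and $b$ exchanged. We obtain partitions with
$$\|Q_{\mathcal A_0}ZQ_{\mathcal B_1}\|_2\le\alpha,\qquad\|Q_{\mathcal A_1}ZQ_{\mathcal B_0}\|_2\le\alpha.$$
Refinement preserves these bounds, so we may assume that $\mathcal A_0$ refines $\mathcal A_1$ and $\mathcal B_0$ refines $\mathcal B_1$. For $C_1$ large, $\mathcal A_0,\mathcal B_0$ have at most $e^{h_0}$ classes and $\mathcal A_1,\mathcal B_1$ have at most $e^{h_1}$. Direct expansion gives
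$$
Z=ZP_{\mathcal B_1}+P_{\mathcal A_1}Z+Z_0+E,\tag{6}
$$
where
$$
\begin{aligned}
Z_0&=P_{\mathcal A_0}ZP_{\mathcal B_0}-P_{\mathcal A_1}ZP_{\mathcal B_0}-P_{\mathcal A_0}ZP_{\mathcal B_1},\\
E&=Q_{\mathcal A_0}ZQ_{\mathcal B_1}+P_{\mathcal A_0}Q_{\mathcal A_1}ZQ_{\mathcal B_0}.
\end{aligned}
$$

We bound the inner product of $M^\circ$ with each term. First, $\langle M^\circ,E\rangle\le\|E\|_2\le2\alpha$. Next, $Z_0/3$ is constant on the blocks of $(\mathcal A_0,\mathcal B_0)$ and bounded by 1. It is thus a convex combination of candidates $\Theta$, and (5) gives $\langle M^\circ,Z_0\rangle\le9\alpha$.

For the first term of (6), put $W=Q_{\mathcal A}ZP_{\mathcal B_1}$. This matrix has rank at most $r$, and each of its columns has mean square at most 1. Using an orthonormal basis of its row space, write $W_{ij}=w_i^\top\chi_j$. Here $\chi$ is constant on the classes of $\mathcal B_1$, $\mathbb E_j\chi_j\chi_j^\top\preceq I$, and $\mathbb E_i|w_i|^2\le1$.

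Set $\chi_j$ to zero wherever $|\chi_j|>\sqrt r/\alpha$. This affects a proportion at most $\alpha^2$ of the columns. Then round $\chi_j/2$ to the nearest grid point $\phi_j$, which moves it by at most $\alpha/4$. We get $\phi\in\Phi$ and $\|W-(2w_i^\top\phi_j)_{ij}\|_2\le2\alpha$. By (5),
$$
\langle M^\circ,ZP_{\mathcal B_1}\rangle=\langle MQ_{\mathcal B},W\rangle\le2\,\mathbb E_iw_i^\top\theta_i+2\alpha\le2\sqrt{J(\phi)}+2\alpha\le6\alpha .
$$
By symmetry, $\langle M^\circ,P_{\mathcal A_1}Z\rangle\le6\alpha$. Altogether, $\langle M^\circ,Z\rangle\le23\alpha$ for every $Z\in\mathcal Z_r$.

Finally, let $(\mathcal A',\mathcal B')$ refine the output, so that it also refines $(\mathcal A,\mathcal B)$. Since $Q_{\mathcal A'}ZQ_{\mathcal B'}/4\in\mathcal Z_r$,
$$
\langle Q_{\mathcal A'}MQ_{\mathcal B'},Z\rangle=\langle M^\circ,Q_{\mathcal A'}ZQ_{\mathcal B'}\rangle\le92\alpha=\delta .\qquad∎
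$$

### A.4 Tree densities

The next lemma is a version of the fact that tree densities determine a graphon up to fractional isomorphism (Grebík and Rocha, 2022). We prove the form that we need.

**Lemma 3.** *For every $q$ and $\delta>0$, there are a finite set $\mathcal T$ of labelled trees and a number $\beta>0$ with the following property. Fix row and column partitions indexed by $[q]$. Let $M,M'\in[-1,1]^{m_1\times m_2}$ satisfy $|t_\tau(M)-t_\tau(M')|\le\beta$ for all $\tau\in\mathcal T$. Then the partitions have refinements $(\mathcal A,\mathcal B)$ and $(\mathcal A',\mathcal B')$ such that*
$$
\operatorname{dist}(P_{\mathcal A}MP_{\mathcal B},\,P_{\mathcal A'}M'P_{\mathcal B'})\le\delta,\tag{7}
$$
$$
\|Q_{\mathcal A}MP_{\mathcal B}\|_2+\|P_{\mathcal A}MQ_{\mathcal B}\|_2\le\delta,\tag{8}
$$
*and (8) also holds for $M',\mathcal A',\mathcal B'$.*

*Proof.* Otherwise there is a sequence of counterexamples along which $t_\tau(M)-t_\tau(M')\to0$ for every $\tau$. Pass to a subsequence along which all tree densities converge. Unmarked limits below are along this sequence.

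Root a labelled tree at a row vertex and condition on the position of the root in (1). This gives a function on rows with values in $[-1,1]$. Enumerate these functions as $f_1,f_2,\dots$, starting with the $q$ class indicators. Define $g_1,g_2,\dots$ on columns in the same way.

Gluing trees at their roots shows that each list is closed under products. Attaching a new root shows that $(Mg_k)(i):=\mathbb E_jM_{ij}g_k(j)$ belongs to the first list.

All moments of the law of $(f_k(i))_{k\ge1}$ are thus tree densities. This law therefore converges weakly on $[-1,1]^{\mathbb N}$, to the same limit $\mu$ for $M$ and $M'$. Let $\nu$ be the corresponding limit for columns.

Choose $z$ such that no dyadic translate of $z$ is an atom of a coordinate of $\mu$ or $\nu$. For $L\ge q$, partition the rows according to the cell of the grid $(z+2^{-L}\mathbb Z)^L$ that contains $(f_1(i),\dots,f_L(i))$. Call this partition $\mathcal A_L$, and define $\mathcal B_L,\mathcal A'_L,\mathcal B'_L$ likewise. These partitions are nested in $L$ and refine the given ones.

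Cells are continuity sets, so the class proportions have the same limits for $M$ and $M'$. Polynomials are dense in $L^2(\nu)$. Hence, for each column cell $B$ and each $\xi>0$, there is a fixed finite linear combination $g$ of the $g_k$ such that
$$\limsup\|\mathbf 1_B-g\|_2\le\xi\tag{9}$$
for both $M$ and $M'$. The same holds for row cells.

For two such combinations $f$ and $g$, the quantity $\langle M,fg^\top\rangle$ is a fixed linear combination of tree densities. Letting $\xi\to0$, we see that corresponding block averages of $M$ and $M'$ differ by $o(1)$ on every block of positive limiting mass. Corresponding classes can be matched by permutations, up to a proportion $o(1)$ of rows and columns. So for each $L$, the distance in (7) tends to zero.

For $g$ as in (9), $Mg$ is a fixed linear combination of the $f_k$. It therefore varies by $O(2^{-L'})$ on each class of $\mathcal A_{L'}$ when $L'$ is large. With (9), this gives $\lim_{L'\to\infty}\limsup\|Q_{\mathcal A_{L'}}M\mathbf 1_B\|_2=0$. Moreover,
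$$\|Q_{\mathcal A_{L'}}MP_{\mathcal B_L}\|_2^2=\sum_B\frac{\|Q_{\mathcal A_{L'}}M\mathbf 1_B\|_2^2}{\mathbb E_j\mathbf 1_B}\le\sum_B\|Q_{\mathcal A_{L'}}M\mathbf 1_B\|_2,$$
where $B$ runs over the nonempty classes. Thus, for each $L$,
$$
\lim_{L'\to\infty}\limsup\|Q_{\mathcal A_{L'}}MP_{\mathcal B_L}\|_2=0.\tag{10}
$$

Along a further subsequence, $\|MP_{\mathcal B_L}\|_2^2$ has a limit $e_L$ for every $L$, and $e_L\uparrow e_\infty\le1$. For $L'\ge L$,
$$
\limsup\|Q_{\mathcal A_{L'}}MP_{\mathcal B_{L'}}\|_2\le\limsup\|Q_{\mathcal A_{L'}}MP_{\mathcal B_L}\|_2+\sqrt{e_\infty-e_L}.
$$
By (10), and since $L$ is arbitrary, the left side tends to zero as $L'\to\infty$. The same argument applies to the transposes and to $M'$. For one large $L'$, all conclusions of the lemma then hold far enough along the sequence. This is a contradiction. ∎

**Lemma 4.** *For fixed partitions and a fixed labelled tree $\tau$, a batch of mean $d$ gives an unbiased estimator $\hat t_\tau$ of $t_\tau(M)$ with variance $O_\tau(1/m)$.*

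*Proof.* If $\tau$ has no edges, its density is known. Otherwise let it have $k$ edges, and split the batch at random into $k$ independent batches. Each has mean $\pi=d/(km_1m_2)$ per entry, and $\pi m\ge1/k$.

For each batch, let $\tilde M_{ij}$ be $\pi^{-1}$ times the sum of the responses at $(i,j)$. Then $\mathbb E\tilde M=M$ and
$$\mathbb E\tilde M_{ij}\tilde M_{i'j'}=M_{ij}M_{i'j'}+\pi^{-1}\mathbf 1\{(i,j)=(i',j')\}.$$
Substitute a different $\tilde M$ on each edge of (1). The result is unbiased.

Expand its second moment according to the set $F$ of edges on which the indicator term is chosen. The empty set contributes $t_\tau(M)^2$. A nonempty $F$ is a forest, so it covers at least $|F|+1$ vertices and contributes at most $\pi^{-|F|}m^{-|F|-1}$ in absolute value. The variance is at most $(1+k)^k/m$. ∎

### A.5 Proof of Theorems 1 and 2

Compute a $\delta$-seed by Lemma 1, take $\mathcal T$ and $\beta$ from Lemma 3, and estimate the tree densities from a fresh batch. In step 3 of the estimator, require $|t_\tau(\hat M)-\hat t_\tau|\le\beta/2$ for all $\tau\in\mathcal T$.

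With probability $1-o(1)$, the true $M$ meets all the requirements of step 3. In that case $\hat M$ meets them too, and Lemma 3 applies to $M$ and $\hat M$.

Put $\bar M=P_{\mathcal A}MP_{\mathcal B}$. Then
$$M-\bar M=Q_{\mathcal A}MQ_{\mathcal B}+Q_{\mathcal A}MP_{\mathcal B}+P_{\mathcal A}MQ_{\mathcal B}.$$
The seed property and (8) give
$$
\langle M-\bar M,Z\rangle\le2\delta\qquad\text{for all }Z\in\mathcal Z_r .\tag{11}
$$
The same holds for $\hat M$ and its block average.

For Theorem 1, write $M=\varphi(X)$. The assumptions on the link give
$$(\varphi(x)-\varphi(x'))^2\le(\varphi(x)-\varphi(x'))(x-x').$$
Average this over pairs of entries within each block, and then over blocks weighted by their size. With (11), we obtain
$$\|M-\bar M\|_2^2\le\langle M-\bar M,X\rangle\le2\gamma\delta.$$
The same argument applies to $\hat M$ with its own link. By (7), $\operatorname{dist}(\hat M,M)\le2\sqrt{2\gamma\delta}+\delta$. This is at most $\varepsilon$ for $\delta=\varepsilon^2/(32\gamma)$.

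For Theorem 2, apply (11) to a Bayes classifier $\eta^*\in\mathcal Z_r$:
$$
\|\bar M\|_1\le\|M\|_1=\langle M,\eta^*\rangle\le\|\bar M\|_1+2\delta .
$$
The same holds for $\hat M$. By (7), $|R^*(\hat M)-R^*(M)|\le3\delta/2$. Take $\delta=\varepsilon/2$ and $\hat R=R^*(\hat M)$. ∎

### A.6 Proof of Theorem 4

Let $p=\lfloor r^{1/3}\rfloor$, $N=p^2$ and $k=N/16$. Since $km\ge r^{2/3}d/128$, it suffices to treat $n=\lfloor km\rfloor$.

*The priors.* All of the following draws are independent.

- For each $y\in[N]$, row $i$ draws a uniform pointer $t_{iy}\in[p]$ and a uniform sign $s_{iy}$.
- Column $j$ draws a uniform type $y_j\in[N]$ and a vector $b_j\in\mathbb R^p$ with independent coordinates.

Under prior 1, the coordinates of $b_j$ are uniform on $\{\pm1/2\}$. Under prior 2, they are uniform on $\{\pm1/10,\pm7/10\}$. Both laws have variance $1/4$. Set
$$
M_{ij}=s_{iy_j}\,b_j(t_{iy_j})=u_i^\top v_j,
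$$
where $u_i,v_j\in\mathbb R^{[N]\times[p]}$ are given by
$$u_i(y,t)=s_{iy}\mathbf 1\{t_{iy}=t\},\qquad v_j(y,t)=\mathbf 1\{y_j=y\}\,b_j(t).$$

Applying an odd function to the entries of $M$ amounts to applying it to the $b_j$. The logits and the signs of $M$ therefore have rank at most $p^3\le r$. The logits are bounded by $\log(17/3)<2$, so $M\in\mathcal C(r)$.

Under prior 1, $R^*=1/4$. Under prior 2, $R^*$ has mean $3/10$ and variance $O(1/m)$. It is thus enough to show that the total variation distance between the two laws of the data tends to zero.

*Reduction to an exponential moment.* Under both priors, $u_i$ and $v_j$ are centred, with covariances $I/p$ and $I/(4N)$. Let $\mathcal G$ be the event that $m^{-1}\sum_jv_jv_j^\top\preceq I/N$ and that no type has more than $2m/N$ columns. Then $\mathbb P(\mathcal G)\to1$.

For $a\in\{1,2\}$, let
$$L_a=\mathbb E_{\text{prior }a}\Big[\mathbf 1_{\mathcal G}\prod_{t\le n}(1+Y_tM_{\omega_t})\Big].$$
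Up to $o(1)$ in $L^1$, this is the likelihood ratio with respect to $M=0$. It suffices to prove that $\mathbb E_{M=0}(L_1-L_2)^2\to0$.

Draw $M$ and $M'$ independently from priors $a$ and $a'$. Then
$$
\mathbb E_{M=0}L_aL_{a'}=\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}(1+\rho)^n\big],\qquad\rho=\langle M,M'\rangle=\operatorname{tr}(A^\top B),\tag{12}
$$
where $A=m^{-1}\sum_iu_iu_i'^\top$ and $B=m^{-1}\sum_jv_jv_j'^\top$ are independent.

By the central limit theorem, $m\rho$ converges in law, and the limit does not depend on $(a,a')$. The same is then true of the integrand in (12). We will show that
$$
\limsup_{m\to\infty}\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}e^{2km\rho}\big]<\infty .\tag{13}
$$
Since $(1+\rho)^{2n}\le1+e^{2km\rho}$, this gives uniform integrability. All four expectations in (12) then have the same limit, which proves the theorem.

We use one inequality twice. Let $\xi,\xi'$ be independent vectors with independent symmetric coordinates in $[-1,1]$, and let $\|H\|\le1/2$. Comparing with independent standard Gaussian vectors $g,g'$, one vector at a time, gives
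$$
\mathbb Ee^{\xi^\top H\xi'}\le\mathbb Ee^{g^\top Hg'}=\det(I-H^\top H)^{-1/2}\le e^{\|H\|_F^2}.\tag{14}
$$

*Integrating over the rows.* Condition on the columns. On $\mathcal G\cap\mathcal G'$, Cauchy–Schwarz gives $\|B\|\le1/N$, so $\|2kB\|\le1/8$. Given the pointers, $2k\,u^\top Bu'$ is a bilinear form in the signs, and its matrix is a submatrix of $2kB$. By (14),
$$
\mathbb Ee^{2ku^\top Bu'}\le\mathbb E\exp\Big(\sum_{y,y'}w_{(y,t_y),(y',t'_{y'})}\Big),
$$
where $w$ is the entrywise square of $2kB$.

Each row and column of $w$ sums to at most $1/64$. Apply the inequality $\mathbb Ee^z\le e^{2\mathbb Ez}$, valid for $0\le z\le1$, first to the independent pointers $t_y$ and then to the $t'_{y'}$. This gives
$$
\mathbb Ee^{2ku^\top Bu'}\le\exp\big(16k^2\|B\|_F^2/p^2\big)=\exp\big(N\|B\|_F^2/16\big).
$$
The rows are independent. So (13) reduces to bounding $\mathbb E[\mathbf 1_{\mathcal G\cap\mathcal G'}\exp(mN\|B\|_F^2/16)]$.

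*Integrating over the columns.* Condition on the types, with no type occurring more than $2m/N$ times. For $\|H\|\le1/2$, apply (14) to the $p\times p$ blocks of $H$ to get
$$
\mathbb E\exp\Big(m\operatorname{tr}(H^\top B)-\frac{2m}N\|H\|_F^2\Big)\le1 .
$$
Integrate this over $\{\|H\|\le1/2\}$ against the law under which the $p^6$ entries of $H$ are independent centred Gaussians of variance $N/(4m)$. Completing the square gives
$$
2^{-p^6/2}\,\mathbb E\Big[e^{mN\|B\|_F^2/16}\ \mathbb P\big(\|NB/8+\Xi\|\le1/2\,\big|\,B\big)\Big]\le1,
$$
where $\Xi$ has independent centred Gaussian entries of variance $N/(8m)$.

When $\|B\|\le1/N$, the inner probability is at least $\mathbb P(\|\Xi\|\le3/8)$, which exceeds $1/2$ for large $m$. Hence the expectation in (13) is eventually at most $2^{1+p^6/2}$. ∎

### A.7 Proof of Proposition 2

Use prior 1 of A.6, and let $D=o(m)$ be the degree. When $M=0$, the products of distinct responses are orthonormal given the positions. The projection of the likelihood ratio onto polynomials of degree at most $D$ therefore has squared norm
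$$\sum_{l\le D}\binom nl\,\mathbb E\rho^l.$$
By Cauchy–Schwarz, it suffices to bound this sum.

Write $m\rho=\operatorname{tr}(\bar A^\top\bar B)/(4p^3)$, where $\bar A=p\sqrt m\,A$ and $\bar B=4N\sqrt m\,B$. These are independent normalized sums of bounded, centred, isotropic vectors in dimension $p^6$.

Every unit linear form $z$ of either one satisfies $\mathbb Ee^{\lambda z}\le e^{\lambda^2}$ for $|\lambda|\le c_r\sqrt m$, with $c_r>0$ depending only on $r$. For $1\le l\le D$ and large $m$, take $\lambda=\pm\sqrt{l/2}$ to get $\mathbb E|z|^l\le2(2l/e)^{l/2}$. A $1/2$-net of the sphere then gives
$$\mathbb E\|\bar A\|_F^l\le C_r(8l/e)^{l/2},\qquad\mathbb E\|\bar B\|_F^l\le C_r(8l/e)^{l/2}.$$
Since $(l/e)^l\le l!$ and $p^3\ge r/8$,
$$
\binom nl\mathbb E|\rho|^l\le C_r^2\Big(\frac{2n}{mp^3}\Big)^l\le C_r^2\,2^{-l},
$$
which is summable. ∎
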